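# The Sharp Weak Recovery Threshold for Euclidean Distance Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many random distances are needed before a point set can be estimated better than by ignoring the data. We take $n$ uniform points on the unit sphere of $\mathbb R^d$ and observe each squared distance with probability $c/n$, in Gaussian noise of arbitrary variance. For every $d$ above an absolute constant, we prove that the Kesten–Stigum bound is the exact threshold at every noise level, zero included. Above it a polynomial-time estimator succeeds, while at or below it every estimator fails. For exact distances the threshold is $c=d$, which is about half of the degrees of freedom. For every $d\ge3$ we place it between $d-1$ and $d$. The noiseless lower bounds hold for all rotation-invariant point clouds with finite fourth moment.**

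## I. Introduction

Euclidean Distance Matrix Completion (EDMC) asks for a point configuration given some of its pairwise distances [2]. Under Bernoulli sampling with rate $p$, exact recovery is guaranteed once the mean degree $np$ is polylogarithmic [3], [4]. Li and Sun [1] showed that in this range a single truncated singular value decomposition, called OS-MDS, already approximates the configuration. Their experiments display one transition in the sample rate and another in the signal-to-noise ratio.

Those transitions belong to a particular estimator. We ask for the transition of the problem itself: the curve in the sample rate and noise plane below which no estimator has any correlation with the true Gram matrix. This curve lies at bounded mean degree.

### A. Mathematical Setup

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent and uniform on the unit sphere $\mathbb S\subset\mathbb R^d$, $d\ge3$. The Gram matrix is $\mathbf G^\star_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle$ and the squared distances are $\mathbf D^\star_{ij}=2-2\mathbf G^\star_{ij}$. Each pair enters the sample set $\Omega$ independently with probability $p=c/n$. On $\Omega$ we observe $\hat{\mathbf D}_{ij}=\mathbf D^\star_{ij}+\mathbf E_{ij}$, with independent $\mathbf E_{ij}\sim\mathcal N(0,4\sigma^2)$ and $\sigma\ge0$. The parameters $d,c,\sigma$ are fixed as $n\to\infty$.

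We call $\ell_{ij}=1-\hat{\mathbf D}_{ij}/2$ the *label* of the pair. It has the form $\ell=t+\sigma\xi$, where $\xi\sim\mathcal N(0,1)$ and $t$ is the inner product of two uniform points. Denote the law of $t$ by $\rho$, and set

$$\theta:=\mathbb E\big(\mathbb E[t\mid\ell]\big)^2,\qquad \frac1{d(1+d\sigma^2)}\le\theta\le\frac1d. \tag{1}$$

The lower bound in (1) comes from the best linear predictor of $t$.

**Definition I.1** (Weak recovery)**.** *An estimator $\hat{\mathbf G}$ achieves weak recovery if*

$$\limsup_{n\to\infty}\frac{\mathbb E\|\hat{\mathbf G}-\mathbf G^\star\|_F^2}{\mathbb E\|\mathbf G^\star\|_F^2}<1.$$

*We write $\mathrm{MMSE}_n$ for the minimum of this ratio over all estimators. The zero estimator has ratio $1$.*

*Notations:* $|\cdot|$ is the Euclidean norm and $u$ is the uniform law on $\mathbb S$. Measures are identified with their densities with respect to $u$. The norm $\|\cdot\|_r$ is that of $L^r(u)$, with $r=2$ by default. We put $H(\nu)=\mathrm{KL}(\nu\|u)$ and write $I(\cdot\,;\cdot)$ for mutual information. The relation $a\lesssim b$ means $a\le Cb$, with $C$ absolute unless stated otherwise.

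*Organization:* Sections I-B and I-C state the results and compare them with earlier work. Section II gives consequences, Section III contains the proofs, and Section IV concludes.

### B. Main Result

**Theorem I.1** (Main)**.** *There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$ and all $\sigma\ge0$.*

1. *If $c\le1/\theta$, then $\mathrm{MMSE}_n\to1$.*
2. *If $c>1/\theta$, then a randomized polynomial-time estimator achieves weak recovery.*

*In particular, weak recovery from exact distances is possible if and only if $c>d$.*

The threshold is exact for each fixed $d\ge d_0$, with no error term in $d$. In the remaining dimensions we lose at most the replacement of $d$ by $d-1$.

**Theorem I.2** (Every dimension)**.** *Let $d\ge3$ and $\sigma\ge0$. If $c<(d-1)\big(1+(d-1)\sigma^2\big)$, then $\mathrm{MMSE}_n\to1$. If $c>1/\theta$, and in particular if $c>d(1+d\sigma^2)$, then a randomized polynomial-time estimator achieves weak recovery.*

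### C. Related Works

Error bounds for spectral EDMC appear in [1], [5], and minimax rates for classical scaling in [6]. These results hold up to constants and do not locate a threshold. At bounded degree, exact reconstruction on the line is studied in [7] and generic rigidity in [8]. Failure of rigidity does not prevent approximation, as Theorem I.1 shows.

The condition $c\theta>1$ is the Kesten–Stigum bound [9] for this model. Spectral methods that work above such bounds were proposed for matrix completion in [10] and analyzed in [11], [12]. The positive halves of our theorems are of this known type, and we prove them by the self-avoiding walk method of Hopkins and Steurer [13]. Our contribution is the converse. For exact distances in this model, we know of no earlier converse beyond the percolation bound $c\le1$.

Matching converses at bounded degree are rare. They are known for two communities [14], and for three or four communities at large degree [15], [16]. For five or more states the Kesten–Stigum bound is not tight on trees [15]. The arguments in [15], [16] fix the state space and let each edge become weak. An exact distance, in contrast, carries infinite information about one endpoint given the other. Low-rank estimation from dense weak observations is treated in [17]. For dense Gaussian matrix sensing, a transition at half the degrees of freedom appears in the small-rank limit of [18].

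We use the reduction to a tree from [14] and the entropy contraction approach to non-reconstruction, for which see [19]. The heat flow proof of Lemma III.2 follows Carlen, Lieb and Loss [20]. Their inequality for a fixed basis gives the constant $2/d$, and averaging over the direction improves it to $1/(d-1)$. The last step, a second-order expansion with a favorable sign, is in the spirit of [15].

## II. Consequences

### A. Noiseless Samples

The configuration has about $(d-1)n$ degrees of freedom, while the threshold $c=d$ corresponds to about $dn/2$ distances. For $d\ge d_0$, exact equations can therefore remove half of the degrees of freedom without reducing the normalized error at all. For $d=3$, the threshold lies in $[2,3]$.

### B. Noisy Samples

By (1) and (4) below, $d(1+(d-1)\sigma^2)\le1/\theta\le d(1+d\sigma^2)$. The signal-to-noise ratio defined in [1] converges here to $\mathrm{SNR}=1/(4d\sigma^2)$. Up to a relative error of at most $1/d$, the exact boundary is thus

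$$np=d\Big(1+\frac1{4\,\mathrm{SNR}}\Big).$$

### C. Other Point Clouds

**Corollary II.1.** *Let the points be $r_i\mathbf x_i$, where the radii $r_i>0$ are i.i.d., independent of the directions, and have finite fourth moment. Allow any additive noise independent of the points. Then $\mathrm{MMSE}_n\to1$ if $c<d-1$, and also if $c\le d$ and $d\ge d_0$. With exact distances and known radii, weak recovery is possible for $c>d$.*

*Proof:* Reveal the radii and the exact sampled distances. These data are equivalent to the radii together with the noiseless spherical observations, which are independent of the radii. The posterior mean of a Gram entry is $r_ir_j$ times its spherical counterpart. Apply the theorems with $\sigma=0$. ∎

The corollary includes standard Gaussian clouds and uniform points in a ball.

## III. Proof

An entropy inequality first gives the converse in Theorem I.2. At $c=1/\theta$, any surviving information must make that inequality nearly tight. We show that near equality forces the posterior to be weak and square integrable. In that regime, combining observations loses a definite second-order amount, which gives a contradiction.

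### A. Preliminaries

Let $d_k$ be the dimension of the space of spherical harmonics of degree $k$. Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$, so that the $\sqrt{d_k}P_k$ are orthonormal for $\rho$. The sequence $d_k$ is nondecreasing, $d_2=(d+2)(d-1)/2$, and $d_k\ge\binom dk\ge(d/k)^k$ for $1\le k\le d$.

For a function or finite measure $\nu$, let $\nu_k$ be its component of degree $k$, and put

$$e_k(\nu):=\frac{\|\nu_k\|^2}{d_k}=\iint P_k(\langle\mathbf x,\mathbf x'\rangle)\,\nu(d\mathbf x)\nu(d\mathbf x').$$

By Schur's lemma, a random function with rotation-invariant law has uncorrelated and isotropic components. Also, if $\mathbf a,\mathbf b$ are independent and $\mathbf b$ is rotation invariant, then

$$\mathbb E\langle\mathbf a,\mathbf b\rangle^2=\mathbb E|\mathbf a|^2\,\mathbb E|\mathbf b|^2/d,\qquad \mathbb E\langle\mathbf a,\mathbf b\rangle^4\le3\,\mathbb E|\mathbf a|^4\,\mathbb E|\mathbf b|^4/d^2 .$$

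We rely on the following published facts.

**Lemma III.1.**

*(a) [21] We have $P_k(t)=\mathbb E(t+i\sqrt{1-t^2}\,v)^k$, where $v$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Moreover $(2k+d-2)\,tP_k=(k+d-2)P_{k+1}+kP_{k-1}$.*

*(b) [22] A spherical harmonic $Y$ of degree $k$ satisfies $\|Y\|_r\le(r-1)^{k/2}\|Y\|$ for $r\ge2$.*

*(c) [23] Every smooth density $\varphi$ on $\mathbb S$ satisfies $2(d-1)H(\varphi)\le\int|\nabla\varphi|^2/\varphi\,du$.*

Part (a) gives $|P_k(t)|\le\sqrt{t^2+1/(d-1)}$ for $k\ge1$. It also gives $\sum_ka^kP_k(t)\le1/(1-at)$ for $0<a<1$. Letting $a\uparrow1$, every finite positive measure satisfies

$$\sum_{k\ge0}e_k(\nu)\le\iint\frac{\nu(d\mathbf x)\nu(d\mathbf x')}{1-\langle\mathbf x,\mathbf x'\rangle_+}. \tag{2}$$

Write $\gamma_s=\mathcal N(0,s)$. By (c), $\rho$ satisfies a log-Sobolev inequality with constant $1/(d-1)$, so $\rho*\gamma_s$ satisfies one with constant $s+1/(d-1)$. Integrating de Bruijn's identity, as in [24], gives for every law $\pi$ on $[-1,1]$

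$$\mathrm{KL}(\pi*\gamma_{\sigma^2}\|\rho*\gamma_{\sigma^2})\le\eta\,\mathrm{KL}(\pi\|\rho),\qquad\eta:=\frac1{1+(d-1)\sigma^2}. \tag{3}$$

Let $\lambda_k(\ell)=\mathbb E[P_k(t)\mid\ell]$ and $\theta_k=\mathbb E\lambda_k^2$, so that $\theta_1=\theta$. Apply (3) to $\pi=(1+\varepsilon P_k)\rho$, let $\varepsilon\to0$, and use (1). This yields

$$d_k\theta_k\le\eta\le\frac{d^2}{d-1}\,\theta\le(d+2)\theta,\qquad k\ge1. \tag{4}$$

For $d\ge4$, the law $\rho$ is $(d-3)$-strongly log-concave. If $\sigma>0$, the Brascamp–Lieb variance bound gives $\lambda_1'=\mathrm{Var}(t\mid\ell)/\sigma^2\le1/(1+(d-3)\sigma^2)$, and $\lambda_1(0)=0$. If $\sigma=0$, then $\lambda_1(\ell)=\ell$. In both cases

$$\mathbb E\lambda_1^4\lesssim\theta^2. \tag{5}$$

Finally, Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give, for any statistic $T$,

$$(\mathbb E_PT-\mathbb E_QT)^2\le2(\mathbb E_PT^2+\mathbb E_QT^2)\,\mathrm{KL}(P\|Q). \tag{6}$$

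### B. The Entropy of One Random Distance

For a probability measure $\nu$ on $\mathbb S$, let $\nu^{[\mathbf z]}$ be the law of $\langle\mathbf x,\mathbf z\rangle$ under $\mathbf x\sim\nu$. With $\mathbf z$ uniform, define

$$\mathcal J(\nu):=\mathbb E_{\mathbf z}\mathrm{KL}(\nu^{[\mathbf z]}\|\rho)\le\sum_{k\ge1}e_k(\nu). \tag{7}$$

The inequality holds because the right side is the average $\chi^2$-divergence. Let $U_\tau$ be the heat semigroup on $\mathbb S$, which multiplies degree $k$ by $e^{-k(k+d-2)\tau}$.

**Lemma III.2.** *Let $d\ge2$ and $H(\nu)<\infty$. Put $\Lambda(\nu)=H(\nu)/(d-1)-\mathcal J(\nu)$. Then $0\le\Lambda(U_\tau\nu)\le\Lambda(\nu)$ for all $\tau\ge0$.*

*Proof:* Let $\Pi_{\mathbf z}$ average over the orthogonal maps that fix $\mathbf z$. It commutes with $U_\tau$, and $\mathcal J(\nu)=\mathbb E_{\mathbf z}H(\Pi_{\mathbf z}\nu)$. Put $\varphi=U_\tau\nu$, and let $\mathbf v_{\mathbf z}(\mathbf x)$ be the unit tangent vector at $\mathbf x$ that points to $\mathbf z$. The gradient of $\Pi_{\mathbf z}\varphi$ equals $\mathbf v_{\mathbf z}\,\Pi_{\mathbf z}\langle\mathbf v_{\mathbf z},\nabla\varphi\rangle$. Hence, for $\tau>0$,

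$$\begin{aligned}-\frac{d}{d\tau}\mathcal J(\varphi)&=\mathbb E_{\mathbf z}\int\frac{(\Pi_{\mathbf z}\langle\mathbf v_{\mathbf z},\nabla\varphi\rangle)^2}{\Pi_{\mathbf z}\varphi}\,du\overset{(i)}\le\mathbb E_{\mathbf z}\int\frac{\langle\mathbf v_{\mathbf z},\nabla\varphi\rangle^2}{\varphi}\,du\\&\overset{(ii)}=\frac1{d-1}\int\frac{|\nabla\varphi|^2}{\varphi}\,du=-\frac1{d-1}\frac d{d\tau}H(\varphi).\end{aligned}$$

Here (i) is Cauchy–Schwarz, and (ii) holds because $\mathbf v_{\mathbf z}(\mathbf x)$ is a uniform unit tangent vector. So $\Lambda(U_\tau\nu)$ is nonincreasing, and it tends to $0$ as $\tau\to\infty$. Both entropies are continuous at $\tau=0$, by data processing and lower semicontinuity. ∎

### C. Reduction to a Fixed Point

Take a Galton–Watson tree $\mathcal T$ with $\mathrm{Poi}(c)$ offspring. Give its vertices independent uniform positions, and label its edges as in Section I-A. Let $\mathcal F_h$ be generated by the tree, all labels, and the positions at depth at least $h$.

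Let $\mathbf x$ be the position of the root. Let $\mu$ be its conditional law given $\bigcap_h\mathcal F_h$, and let $\mathbf m$ be the mean of $\mu$. The law of $(\mathbf x,\mu)$ is rotation invariant. Define

$$q_k=\mathbb Ee_k(\mu),\quad q=q_1=\mathbb E|\mathbf m|^2,\quad M=\mathbb E|\mathbf m|^4,\quad I=\mathbb EH(\mu),\quad J=\mathbb E\mathcal J(\mu).$$

**Lemma III.3.** *If $q=0$, then $\mathrm{MMSE}_n\to1$.*

*Proof:* We have $1-\mathrm{MMSE}_n=d\,\mathbb E(\mathbb E[\mathbf G^\star_{12}\mid\text{data}])^2+o(1)$. This second moment can only grow if we reveal all positions at graph distance at least $h$ from $\{1,2\}$.

The graph is independent of the positions, and the depth-$h$ neighborhoods of $1$ and $2$ converge in total variation to two disjoint independent copies of $\mathcal T$ cut at depth $h$. On such neighborhoods the posterior factorizes. Therefore

$$\limsup_n(1-\mathrm{MMSE}_n)\le\big(\mathbb E|\mathbb E[\mathbf x\mid\mathcal F_h]|^2\big)^2 .$$

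The right side tends to $q^2$ by reverse martingale convergence. ∎

When $\sigma=0$, the information $I(\mathbf x;\mathcal F_h)$ is infinite at every depth. The next lemma removes this obstacle. Let $J_h(\mathcal T)$ be the mean, given $\mathcal T$, of $\mathcal J$ evaluated at the posterior given $\mathcal F_h$. It is nonincreasing in $h$.

**Lemma III.4.** *Suppose that $c\eta<d-1$, or that $d$ is large and $c\theta=1$. Then $J<\infty$, and almost surely $J_h(\mathcal T)<\infty$ for some $h$. In the second case $J\lesssim\log d$.*

*Proof:* The branches at the root are conditionally independent given $\mathbf x$, so their information about $\mathbf x$ is subadditive. If $\sigma>0$, each branch carries at most $I(t;\ell)\le\frac12\log(1+1/(d\sigma^2))$. Lemma III.2 then gives finiteness. With (1), it also gives $J\lesssim\log d$ when $c\theta=1$ and $\sigma>1/d$.

If $c\theta=1$ and $\sigma\le1/d$, then $c\le d+1$, and removing the noise only increases $J$. It remains to treat $\sigma=0$, with either $c<d-1$, or $d$ large and $c\le d+1$.

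Condition on $\mathcal T$, and let $\mathcal T_1,\dots,\mathcal T_N$ be the subtrees of the root's children. Branch $i$ carries information $J_h(\mathcal T_i)$ about $\mathbf x$. Reveal the positions of $K\le d-2$ of the children. Given these positions and their labels, $\mathbf x$ is uniform on a sphere in an affine space of dimension $d-K$. The chain rule, Lemma III.2 on that sphere, and subadditivity give

$$J_{h+1}(\mathcal T)\le\kappa+\frac1{d-1-K}\sum_{i\text{ not revealed}}J_h(\mathcal T_i). \tag{8}$$

Here $\kappa$ is the information that $d-2$ revealed children carry about $\langle\mathbf x,\mathbf z\rangle$, given $\mathbf z$.

Given those children, $\langle\mathbf x,\mathbf z\rangle$ is a constant plus $ab\cos\phi$. The angle $\phi$ is uniform, and $a,b$ are the lengths of the projections of $\mathbf x,\mathbf z$ on a random plane. Comparing differential entropies gives $\kappa\le C-2\mathbb E\log a\lesssim\log d$.

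Define upper bounds $j_h\ge J_h(\mathcal T)$ recursively, starting from $j_0=\infty$. If $N\le d-2$, reveal all children and put $j_{h+1}=\kappa$. Otherwise reveal the $K$ children with $j_h=\infty$. Use the right side of (8), with $j_h$ in place of $J_h$, if $K\le d-2$, and put $j_{h+1}=\infty$ if not.

The probabilities $\pi_h=\mathbb P(j_h=\infty)$ satisfy $\pi_{h+1}=\mathbb P(\mathrm{Poi}(c\pi_h)\ge d-1)$. If $c<d-1$, Markov's inequality gives $\pi_h\to0$. If $d$ is large and $c\le d+1$, then $\pi_1\le0.6$, and Chebyshev's inequality gives $\pi_{h+1}\le\pi_h/2$ for $h\ge1$.

For $a_h=\mathbb E[j_h;\,j_h<\infty]$, Poisson size-biasing gives

$$a_{h+1}\le\kappa+(\beta+c^2\pi_h)\,a_h,\qquad\beta:=\frac{c\,\mathbb P(\mathrm{Poi}(c)\ge d-2)}{d-1}.$$

We have $\beta<1$ in the first case and $\beta\le0.6$ in the second. Fatou's lemma yields $J\le\kappa/(1-\beta)$. ∎

Assume the hypothesis of Lemma III.4 from now on. Given $\mathcal T$ and for large $h$, each branch has finite information about $\mathbf x$. The joint law of the branches is then absolutely continuous with respect to the product of their marginals. For finitely many independent decreasing families of $\sigma$-fields, the join commutes with the intersection up to null sets. By absolute continuity, the same holds for the branches. Within a branch, the label is independent of the child's subtree.

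Consequently, $\mu$ is the posterior of $\mathbf x$ given $N\sim\mathrm{Poi}(c)$ conditionally independent copies of the observation

$$B=(\ell,\tilde\mu),\qquad\ell=\langle\mathbf x,\mathbf y\rangle+\sigma\xi,$$

where $(\mathbf y,\tilde\mu)$ is a copy of $(\mathbf x,\mu)$ independent of $\mathbf x$.

Let $f$ be the posterior density of $\mathbf x$ given $B$ alone. By the Funk–Hecke formula, $f_k=\lambda_k(\ell)\tilde\mu_k$. Writing $f^{(i)}$ for the density from the $i$-th observation, we have

$$\mu=L/Z,\qquad L=\prod_{i\le N}f^{(i)},\qquad Z=\int L\,du. \tag{9}$$

The true law has density $L(\mathbf x)$ with respect to the law $\mathbb Q$ under which $\mathbf x$ and the observations are independent.

Put $J_\sigma=I(\mathbf x;B)=I(\mathbf x;\ell\mid\tilde\mu)$ and $\mathcal C=\mathbb E\log Z\ge0$. By (3), $J_\sigma\le\eta J$. Lemma III.2 and (9) give

$$(d-1)J\le I=cJ_\sigma-\mathcal C\le c\eta J-\mathcal C. \tag{10}$$

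If $c\eta<d-1$, then (10) forces $J=I=0$, hence $q=0$. **This proves the converse in Theorem I.2.**

### D. Near Equality at the Threshold

Samples can be discarded, so it suffices to prove the converse in Theorem I.1 at $c=1/\theta$. Suppose that no $d_0$ exists. Then there is a sequence $(d,\sigma)$ with $d\to\infty$ and $q>0$. All limits in Sections III-D to III-F are along this sequence. By (4) and (10),

$$\mathcal C\le3J\lesssim\log d,\qquad\mathbb E\Lambda(\mu)\le\frac{3J}{d-1}=o(1),\qquad I\lesssim d\log d. \tag{11}$$

For $0\le s\le c$, let $A$ consist of $\mathrm{Poi}(s)$ observations. Let $\mu^s$ be the resulting posterior, and put $q_k(s)=\mathbb Ee_k(\mu^s)$ and $q(s)=q_1(s)$. Let $B$ be one more observation. Write $\mathbf m_A,\mathbf m_B,\mathbf m_{AB}$ for the corresponding posterior means of $\mathbf x$.

Jensen's inequality gives $q_k(s)\le q_k$ and $\mathbb E|\mathbf m_A|^4\le M$. Also $\mathbf m_B=\lambda_1(\ell)\tilde{\mathbf m}$, where $\tilde{\mathbf m}$ is the mean of $\tilde\mu$. Hence $\mathbb E|\mathbf m_B|^2=\theta q$ and $\mathbb E|\mathbf m_B|^4\lesssim\theta^2M$.

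Rotation invariance gives $\mathbb E[\mathbf m_A\mid\mathbf x]=q(s)\mathbf x$ and $\mathbb E[\mathbf m_B\mid\mathbf x]=\theta q\,\mathbf x$. By conditional independence, $\mathbb E\langle\mathbf m_A,\mathbf m_B\rangle=\theta q\,q(s)$. Since $q'(s)=\mathbb E|\mathbf m_{AB}|^2-\mathbb E|\mathbf m_A|^2$, expanding a square gives the exact identity

$$q'(s)=\theta q\,(1-2q(s))+\Delta(s),\qquad\Delta(s):=\mathbb E|\mathbf m_{AB}-\mathbf m_A-\mathbf m_B|^2. \tag{12}$$

Dropping $\Delta$ shows that $q(s)\ge(1-e^{-2\theta qs})/2$. Therefore

$$q(s)\ge\theta qs(1-q)\quad\text{for all }s,\qquad q(s)\ge q/4\quad\text{for }s\ge c/2. \tag{13}$$

Now integrate (12), using $q(c)=q$ and $c\theta=1$:

$$\int_0^c\Delta(s)\,ds=2\theta q\int_0^cq(s)\,ds\ge\frac{q^2}4. \tag{14}$$

We will contradict (14) by showing that $\Delta(s)=o(\theta q^2)$ uniformly in $s$.

The chain rule gives $\mathcal C=\int_0^cI(A;B)\,ds$. Apply (6) to the joint and product laws of $(A,B)$, with $T=d\lambda_1(\ell)\langle\mathbf m_A,\tilde{\mathbf m}\rangle$. Its means are $d\theta q\,q(s)$ and $0$. Under both laws $A$ and $\tilde\mu$ are independent, so Cauchy–Schwarz and (5) give $\mathbb ET^2\lesssim d\theta M$. Integrating over $s\ge c/2$, we obtain

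$$dq^4/M\lesssim\mathcal C\le3J. \tag{15}$$

Since $M\le q$ and $J\lesssim\log d$, it follows that $q\to0$.

### E. From Entropy to Second Moments

Entropy bounds allow $\mu$ to have rare sharp peaks, which could spoil an expansion of $\Delta$. The next lemma excludes them. Define

$$X:=c\,\mathbb E\|f-1\|^2=c\sum_{k\ge1}d_k\theta_kq_k .$$

**Lemma III.5.** $X=o(d)$.

*Proof:* Passing to subsequences, we may assume that $d\sigma^2$ tends to infinity or stays bounded.

Suppose first that $d\sigma^2\to\infty$. The sum $\sum_{k\ge1}d_k\theta_k$ is the $\chi^2$-information between $t$ and $\ell$. By Jensen's inequality, the density of $\ell$ is at least $e^{-1/(2d\sigma^2)}$ times that of $\gamma_{\sigma^2}$. Therefore

$$\sum_{k\ge1}d_k\theta_k\le e^{1/(2d\sigma^2)}\big(\mathbb Ee^{t^2/\sigma^2}-1\big)\le\frac{1+o(1)}{d\sigma^2},$$

because the even moments of $\sqrt d\,t$ are at most the Gaussian ones. By (1), $c$ times this sum is at most $d+o(d)$, and its first term equals $d$. As $q_k\le1$, we get $X\le dq+o(d)=o(d)$.

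Now let $d\sigma^2$ be bounded, so that $d\le c\lesssim d$. In the rest of this proof, constants may depend on the bound.

*Step 1: two posterior samples are nearly orthogonal.* Put

$$w(s)=\mathbb E\Big\|\int\mathbf x\mathbf x^T\,d\mu^s-\mathbf I/d\Big\|_F^2,\qquad w=w(c).$$

Then $w=\mathbb ER^2-1/d$, where $R$ is the inner product of two independent samples from $\mu$.

Let $V=\mathbb E[d\langle\mathbf x,\mathbf y\rangle^2-1\mid A,\tilde\mu]$, and apply (6) with $T=d(\ell^2-\mathbb E\ell^2)V$. Both second moments are $O(1)$. The mean under the product law is $0$. By Schur's lemma, the mean under the joint law is $\mathbb EV^2=d^2w(s)w/d_2\ge w(s)w$. Hence $I(A;B)\gtrsim w(s)^2w^2$.

The total variation distance between $\mathrm{Poi}(s)$ and $\mathrm{Poi}(c)$ is at most $(c-s)/\sqrt c$. So $w(s)\ge w/2$ on an interval of length $w\sqrt c/2$, and $\mathcal C\gtrsim\sqrt d\,w^5$. By (11), $\mathbb ER^2\to0$. The bound on $|P_k|$ then gives $\sup_{k\ge1}q_k\to0$.

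*Step 2: small balls have exponentially small mass.* Let $\tau=1/(20(d-1))$. Lemma III.2, (7) and (11) give

$$\frac{\mathbb EH(U_\tau\mu)}{d-1}\le\mathbb E\Lambda(\mu)+\sum_{k\ge1}e^{-k/10}q_k=o(1).$$

Let $\mathcal B$ be the set of points whose open ball of radius $1/5$ has $\mu$-mass above $e^{-d/20}$. A maximal $2/5$-separated subset of $\mathcal B$ has at most $e^{d/20}$ points. A ball of radius $1$ has $u$-measure at most $e^{-d/8}$. So the $3/5$-neighborhood of $\mathcal B$ has $u$-measure at most $e^{-3d/40}$.

Under $U_\tau$ the mean squared displacement is at most $1/10$. This neighborhood therefore has $U_\tau\mu$-mass at least $\mu(\mathcal B)/2$. Data processing gives $H(U_\tau\mu)\ge\frac{3d}{80}\mu(\mathcal B)-\log2$. Hence $\mathbb E\mu(\mathcal B)\to0$.

*Step 3: truncation.* For a positive measure $\nu$, define the convex functional

$$\Phi(\nu)=\sup_{\mathbf z\in\mathbb S}\int_{|\mathbf x-\mathbf z|<1/10}\frac{2}{|\mathbf x-\mathbf z|^{2}}\,\nu(d\mathbf x).$$

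Say that $\mathsf P(\delta)$ holds if some function $g(\mathbf x,\mu)\in[0,1]$, invariant under simultaneous rotations, satisfies

$$\mathbb E[1-g(\mathbf x,\mu)]\le\delta,\qquad\mathbb E\Phi(g\mu)\le1/d.$$

For any such $g$, (2) and Step 1 give, uniformly in $\delta$,

$$\sum_{k\ge0}\mathbb Ee_k(g\mu)\le1+200\,\mathbb E|R|+1/d=1+o(1). \tag{16}$$

For each fixed $\delta_0>0$, the property $\mathsf P(\delta_0)$ holds when $d$ is large. To see this, let $g$ be the indicator that $\mathbf x\notin\mathcal B$ and $\log\mu(\mathbf x)\le d^{3/2}$. Then

$$\mathbb E[1-g]\le\mathbb E\mu(\mathcal B)+(I+1)/d^{3/2}=o(1).$$

Every ball of radius $1/10$ has $g\mu$-mass at most $e^{-d/20}$. Distances above $e^{-d/80}$ thus contribute at most $2e^{-d/40}$ to $\Phi(g\mu)$. By the density bound, smaller distances contribute at most $\exp(d^{3/2}-d^2/C)$.

*Step 4: removing the truncation.* We claim that for a small fixed $\delta_0$ and all large $d$, $\mathsf P(\delta)$ implies $\mathsf P(\delta/2)$ for every $\delta\le\delta_0$.

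Mark each child *bad* with probability $1-g(\mathbf y,\tilde\mu)$. Reveal the marks, and reveal $\mathbf y$ and $\langle\mathbf x,\mathbf y\rangle$ for the bad children. Their number $K$ is Poisson with mean at most $c\delta$. If $c\delta_0\le d/4$, Chebyshev's inequality gives

$$\mathbb P(K>d/2)\le16c\delta/d^2\le\delta/2.$$

On $\{K\le d/2\}$, the posterior given the bad children is the uniform law $u'$ on a subsphere. Its squared radius is $1-b$, where $b\sim\mathrm{Beta}(K/2,(d-K)/2)$, with $b=0$ if $K=0$.

Given $\mathbf x$, the observations from the other children form an independent Poisson process. Its intensity relative to $c\cdot\mathrm{law}(B)$ is $f^g(\mathbf x)$, where $f^g_k=\lambda_k(\ell)(g\tilde\mu)_k$. Let $L^g(\mathbf x)$ be its likelihood ratio. Let $\mathbb Q'$ be the law under which this process is replaced by an independent one of intensity $c\cdot\mathrm{law}(B)$. By rotation invariance, $d_k\theta_k\le1$ and (16),

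$$\mathbb E_{\mathbb Q'}L^g(\mathbf x)^2=\exp\big(c\,\mathbb E\|f^g-1\|^2\big)\le e^{c(2\delta+o(1))}\le e^{3c\delta_0}.$$

The posterior given all the enlarged data is $\nu\propto L^gu'$.

For $\mathbf z\in\mathbb S$, let $\hat{\mathbf z}$ be a nearest point of the subsphere. Points $\mathbf x$ of the subsphere satisfy $|\mathbf x-\hat{\mathbf z}|\le2|\mathbf x-\mathbf z|$. Cauchy–Schwarz gives

$$\Phi(\nu)\le\Psi\,\Big\|\frac{d\nu}{du'}\Big\|_{L^2(u')},\qquad\Psi^2:=\int_{|\mathbf x-\hat{\mathbf z}|<1/5}\frac{64}{|\mathbf x-\hat{\mathbf z}|^4}\,u'(d\mathbf x),$$

and $\Psi$ does not depend on $\hat{\mathbf z}$.

Under $u'$ we have $|\mathbf x-\hat{\mathbf z}|^2=2(1-b)(1-t')$, where $t'$ is a coordinate of a uniform unit vector in $\mathbb R^{d-K}$. A distance below $1/5$ forces $\max(b,t')>3/4$. Uniformly over $K\le d/2$, this event has exponentially small probability, and $\mathbb E[(1-b)^{-4}(1-t')^{-4}]=O(1)$. So $\mathbb E[\Psi^2;K\le d/2]\lesssim e^{-2\alpha d}$ for an absolute $\alpha>0$.

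Changing measure to $\mathbb Q'$ cancels the normalizing constant of $\nu$. Hence

$$\mathbb E[\Phi(\nu);K\le d/2]\le\mathbb E_{\mathbb Q'}\big[\Psi\|L^g\|_{L^2(u')};K\le d/2\big]\lesssim e^{3c\delta_0/2-\alpha d}.$$

If $3c\delta_0\le\alpha d$, this is at most $1/d$ for large $d$.

Put $g'(\mathbf x,\mu)=\mathbb P(K\le d/2\mid\mathbf x,\mu)$. Then $g'\mu=\mathbb E[\mathbf 1_{\{K\le d/2\}}\nu\mid\mu]$. By convexity of $\Phi$, the function $g'$ establishes $\mathsf P(\delta/2)$, as claimed.

Now fix a large $d$ and iterate the claim. As $\delta\to0$, we have $\mathbb Ee_k(g\mu)\to q_k$ for each $k$. Since $q_0=1$, Fatou's lemma and (16) give $\sum_{k\ge1}q_k=o(1)$. By (4), $X\le(d+2)\sum_{k\ge1}q_k=o(d)$. ∎

### F. The Second-Order Expansion

Put $\chi=\sum_{k\ge2}q_k$ and $W_s=\log\|\mu^s\|^2$. Note that $W_s\ge H(\mu^s)\ge0$.

**Lemma III.6.** *We have $q\lesssim1/d$ and $\chi+M\lesssim q/d$. Also $\mathbb EW_s^4\lesssim dq$ for all $s\le c$.*

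*Proof:* Apply (9) with $\mathrm{Poi}(s)$ observations. It gives

$$\mathbb Ee^{W_s/2}=\mathbb E_{\mathbb Q}\|L\|\le(\mathbb E_{\mathbb Q}\|L\|^2)^{1/2}\le e^{X/2}.$$

It follows that

$$\mathbb EW_s^r\lesssim X+X^r,\qquad r=1,2,4. \tag{17}$$

Indeed, for $X\le1$ use $W_s^r\lesssim e^{W_s/2}-1$, and for $X>1$ use $\mathbb P(W_s>X+a)\le e^{-a/2}$.

Write $W=W_c$. Interpolation between $L^1$ and $L^2$ gives $\|\mu\|_{r/(r-1)}\le e^{W/r}$ for $r\ge2$.

Suppose $W\le d/20$. For $1\le k\le W$, Lemma III.1(b) with $r=1+W/k$ gives $\|\mu_k\|^2\le(e^2W/k)^k$. Hence $e_k(\mu)\le(e^2W/d)^k$. The degrees from $k_0=\max(2,\lfloor W\rfloor+1)$ onward contribute at most $(e^W-1)/d_{k_0}$. Summing,

$$\sum_{k\ge2}e_k(\mu)\lesssim(W+W^2)/d^2 .$$

Suppose $W>d/20$. Then (2) and Hölder's inequality give

$$\sum_ke_k(\mu)\lesssim\|\mu\|_{4/3}\le e^{W/4}\lesssim e^{-d/80}(e^{W/2}-1).$$

The last expression has mean at most $e^{-d/80}Xe^{X/2}\lesssim X/d^2$, by Lemma III.5.

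Finally, $|\mathbf m|^2\le2H(\mu)/d\le2W/d$, since $\rho$ is sub-Gaussian with variance proxy $1/d$. Together with (17), these bounds give

$$\chi+M\lesssim(X+X^2)/d^2 .$$

By (4), $X\le dq+(d+2)\chi\le dq+o(X)$, so $X\le2dq$. Thus $\chi+M\lesssim q/d+q^2$, and (7) gives $J\lesssim q$. Substituting in (15) yields $(dq)^2\lesssim1+dq$. Hence $dq\lesssim1$, and all the claims follow. ∎

**Lemma III.7.** *The covariance matrix $\mathbf\Sigma$ of $\mu^s$ satisfies $\mathbb E\|d\mathbf\Sigma-\mathbf I\|_F^2=o(dq)$, uniformly in $s\le c$.*

*Proof:* Write $f=1+f_1+f_{\ge2}$, where $f_1(\mathbf x)=d\langle\mathbf m_B,\mathbf x\rangle$. By (4), (5) and Lemma III.6,

$$\mathbb E\|f_1\|^2=d\theta q,\qquad\mathbb E\|f_1\|_4^4\lesssim d^2\theta^2M\lesssim\theta q,\qquad\mathbb E\|f_{\ge2}\|^2\le\eta\chi\lesssim\theta q.$$

The function $(1+a)\log(1+a)-a$ is at most $a^2$ for $a\ge-1$. It is at most $(\frac12+\varepsilon)a^2$ for $|a|\le\varepsilon\le1$. Moreover,

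$$(f-1)^2\mathbf 1_{\{|f-1|>\varepsilon\}}\le16f_1^4/\varepsilon^2+4f_{\ge2}^2 .$$

Taking $\varepsilon=d^{-1/3}$ gives $J_\sigma=\mathbb EH(f)\le(\frac12+o(1))d\theta q$.

Put $\Xi=H(\mu^s)-(d-1)|\mathbf m_A|^2/2$. Subadditivity and (13) give

$$\mathbb E\Xi\le sJ_\sigma-\tfrac12(d-1)\theta qs(1-q)\le o(dq).$$

Multiply a sample from $\mu^s$ by an independent radius $r$, distributed as the length of a standard Gaussian vector. The product has relative entropy $H(\mu^s)$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$. Its mean is $(\mathbb Er)\mathbf m_A$, and its covariance is $d\mathbf\Sigma+\mathrm{Var}(r)\,\mathbf m_A\mathbf m_A^T$. Here $\mathrm{Var}(r)\le1$, so $(\mathbb Er)^2\ge d-1$.

Let $a_i$ be the eigenvalues of this covariance, and put $\psi(a)=a-1-\log a$. A Gaussian law minimizes the relative entropy among laws with a given mean and covariance. Hence $2\Xi\ge\sum_i\psi(a_i)\ge0$. Since $(a-1)^2\lesssim\psi(a)+\psi(a)^2$, we obtain

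$$\|d\mathbf\Sigma-\mathbf I\|_F^2\lesssim\Xi+\Xi^2+|\mathbf m_A|^4.$$

By Hölder's inequality and Lemma III.6, $\mathbb E\Xi^2\le(\mathbb E\Xi)^{2/3}(\mathbb EW_s^4)^{1/3}=o(dq)$. Also $\mathbb E|\mathbf m_A|^4\lesssim q/d$. ∎

*Proof of the converse in Theorem I.1:* Let $\mathbb E_0$ and $\mathbb P_0$ refer to the product of the laws of $A$ and $B$. Their joint law has density

$$\zeta=\int\mu^sf\,du=1+\z�eta_1+\zeta_2,\qquad\zeta_1=d\langle\mathbf m_A,\mathbf m_B\rangle,\quad\zeta_2=\int\mu^sf_{\ge2}\,du.$$

By Bayes' rule, the vector $\mathbf v=\zeta(\mathbf m_{AB}-\mathbf m_A-\mathbf m_B)$ equals

$$\mathbf v=\underbrace{(d\mathbf\Sigma-\mathbf I)\mathbf m_B}_{\mathbf v_1}+\underbrace{\int(\mathbf x-\mathbf m_A)\mu^sf_{\ge2}\,du}_{\mathbf v_2}-\underbrace{(\zeta-1)\mathbf m_B}_{\mathbf v_3}.$$

Since $|\mathbf v|\le3\zeta$,

$$\Delta(s)=\mathbb E_0\frac{|\mathbf v|^2}{\zeta}\lesssim\mathbb P_0(\zeta<1/2)+\sum_{i=1}^3\mathbb E_0|\mathbf v_i|^2. \tag{18}$$

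We use Lemma III.6 and $\theta\le1/d$ throughout. For any fixed function $\varphi$, Schur's lemma and (4) give

$$\mathbb E\Big(\int\varphi f_{\ge2}\,du\Big)^2=\sum_{k\ge2}d_k\theta_kq_k\,e_k(\varphi)\lesssim d\theta\sum_{k\ge2}q_k\,e_k(\varphi). \tag{19}$$

*Bound on the probability:* By (19), $\mathbb E_0\zeta_2^2\lesssim d\theta\chi^2\lesssim\theta q^2/d$. Also $\mathbb E_0\zeta_1^4\lesssim d^2\theta^2M^2\lesssim\theta q^2/d$. Markov's inequality gives $\mathbb P_0(\zeta<1/2)\lesssim\theta q^2/d$.

*Bound on $\mathbf v_1$:* By Lemma III.7,

$$\mathbb E_0|\mathbf v_1|^2=\frac{\theta q}{d}\,\mathbb E\|d\mathbf\Sigma-\mathbf I\|_F^2=o(\theta q^2).$$

*Bound on $\mathbf v_2$:* Apply (19) to each coordinate $\varphi^{(j)}$ of $\mathbf x\mu^s(\mathbf x)$. For $k\ge2$, the recurrence in Lemma III.1(a) gives

$$\sum_{j=1}^d\mathbb Ee_k(\varphi^{(j)})=\frac{(k+d-2)q_{k+1}(s)+kq_{k-1}(s)}{2k+d-2}\le\chi+\frac{2q}d.$$

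Therefore $\mathbb E_0|\mathbf v_2|^2\lesssim d\theta\chi(\chi+q/d)+\mathbb E_0\zeta_2^2\lesssim\theta q^2/d$.

*Bound on $\mathbf v_3$:* We have

$$\mathbb E_0|\mathbf v_3|^2\le2d\,q(s)\,\mathbb E|\mathbf m_B|^4+2\mathbb E_0\zeta_2^2\lesssim\theta q^2/d.$$

Substituting in (18) gives $\Delta(s)=o(\theta q^2)$ uniformly in $s$. Thus $\int_0^c\Delta(s)\,ds=o(q^2)$, which contradicts (14) because $q>0$. Hence $q=0$ for all $d\ge d_0$ and all $\sigma\ge0$, and Lemma III.3 finishes the proof. ∎

### G. Recovery Above the Threshold

Let $d\ge3$ and $c\theta>1$. Constants here may depend on $d,c,\sigma$. Following [13], put

$$a_{ij}=\mathbf 1_{\{(i,j)\in\Omega\}}\lambda_1(\ell_{ij}),\qquad h=\Big\lceil\frac{\log n}{\log(c\theta)}\Big\rceil,\qquad S_{ij}=\sum_P\prod_{e\in P}a_e.$$

The sum runs over self-avoiding paths $P$ of length $h$ from $i$ to $j$.

Consider the kernel $\mathbb E[\lambda_1(\ell)\mid\mathbf x,\mathbf y]$. It is bounded by $1$, and its eigenvalue in degree $k$ is $\mathbb E\lambda_1\lambda_k$. This equals $0$ for $k=0$ and $\theta$ for $k=1$. For $k\ge2$, (4) and $d_2\ge d^2/(d-1)$ give $\theta_k\le\theta$. The operator norm is therefore $\theta$, and

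$$\mathbb E[S_{12}\mathbf G^\star_{12}]=(1+o(1))(c\theta)^h/n.$$

The $j$-fold iterate of this kernel is bounded in absolute value by $\theta^{j-2}$. The same holds for $\mathbb E[\lambda_1(\ell)^2\mid\mathbf x,\mathbf y]$, which lies in $[0,1]$ and has row integrals $\theta$.

Expand $\mathbb ES_{12}^2$ over pairs of paths $P,P'$. An *excursion* is a subpath of $P'$ whose endpoints lie on $P$ and whose edges and interior vertices do not. If there are $r$ excursions and the union has $E$ edges, then it has $E-r+1$ vertices.

The union splits into at most $3r+1$ chains of constant edge multiplicity. Integrating along each chain bounds the pair's expectation in absolute value by $C^{r+1}(p\theta)^E$. Each shape of the union thus contributes at most $C^{r+1}(c\theta)^En^{-r-1}$. There are at most $(h+1)^{3r}$ shapes, since a shape is fixed by the endpoints and lengths of its excursions.

Relative to $(c\theta)^{2h}/n^2$, the contributions are as follows.

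- For $r=0$, it is at most $Cn(c\theta)^{-h}=O(1)$.
- For $r=1$, the shape is fixed by the lengths $a,b$ of the shared prefix and suffix. The total is at most $C^2\sum_{a,b\ge0}(c\theta)^{-a-b}=O(1)$.
- For $r\ge2$, the total is at most $\sum_{r\ge2}C^{r+1}(h+1)^{3r}n^{1-r}=o(1)$.

So the correlation of $S_{12}$ with $\mathbf G^\star_{12}$ is bounded away from zero. The estimator $\hat{\mathbf G}_{ij}=\varepsilon n(c\theta)^{-h}S_{ij}$ achieves weak recovery for a small fixed $\varepsilon>0$.

For polynomial time, use color coding [25] as in [13]. Color the vertices randomly with $h+1$ colors. A given path has distinct colors with probability $\pi\ge e^{-h-1}$. Dynamic programming sums over such paths in time $2^hn^{O(1)}$. Divide by $\pi$ and average over $\lceil1/\pi\rceil$ colorings. This leaves the expected product with $\mathbf G^\star_{12}$ unchanged. In the second moment, it multiplies each term bounded above by a factor in $[0,2]$. Since $h=O(\log n)$, both theorems follow. ∎

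## IV. Conclusion

For uniform points on a sphere of sufficiently large fixed dimension, weak recovery in EDMC is possible exactly when $c\theta>1$, at every noise level, and there is no computational gap. The constant $d_0$ comes from a limiting argument and is not computed here. For $3\le d<d_0$, the exact threshold is not determined: in the noiseless case we prove only that it lies in $[d-1,d]$. Whether it equals $3$ on the ordinary sphere remains open, as does its exact value for clouds with unknown radii.
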